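# Limits of scheduling in gossip-like reactive power flow control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the gossip-like algorithm of Bolognani and Zampieri for reactive power compensation, in its quadratic model with exact updates. When $N$ compensators update in pairs, independent random triggering can achieve the rate $1-1/(N-1)$. We ask how much can be gained by designing the triggering sequence. For every even $N\ge4$ we exhibit a radial grid with unit resistances on which no sequence chosen independently of the state has a rate below $1-5.55/(N-2)$, even if all pairs can communicate. Random triggering is therefore worst-case optimal among such sequences, up to a constant factor in the number of updates. The obstruction is arithmetic: when $N$ is a power of two, arbitrarily small changes of the resistances allow exact convergence in finite time. We then let the sequence depend on the whole state, and show that on the same grid, with all pairs available, the best possible gain is of order $\log N$. For almost every initial state, a communication graph of bounded degree allows only a constant gain.

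## 1 Introduction

Many distributed optimization algorithms consist of a family of local subproblems and a rule that selects which one is solved next. The rule is often random, because random rules need little coordination and are easy to analyze. It is then natural to ask how much speed this choice gives up.

We study this question for the algorithm proposed in [2] for reactive power compensation in microgrids. At each step a cluster of compensators is triggered, and it minimizes the power losses over its own injections. For pairs of neighbors on a line, triggered independently, the rate of convergence found in [2] is $1-1/(N-1)$. The later paper [3] identifies this value as the best possible for independently triggered pairs, and establishes the optimality of short-range cooperation on radial grids.

These results say nothing about other triggering sequences, which can be much faster. On the line of [2] the update directions of neighboring pairs are orthogonal, so a single pass reaches the optimum. On a star with equal lines the algorithm is ordinary gossip averaging, which can terminate in finite time exactly when $N$ is a power of two [13]. Divisibility arguments exclude finite-time averaging in other cases [13, 10, 5], but they do not give a rate bound that worsens with $N$. Slow convergence is known for particular orders, such as cyclic coordinate descent [15]. We know of no earlier bound showing that, on some grid, every sequence of pairs needs order $N\log(1/\varepsilon)$ updates to guarantee that the excess losses fall by a factor $\varepsilon$.

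In this work we prove such a bound. After describing the model in Section 2, we show in Section 3 that a kernel of the Hessian modulo a suitable prime forces every product of updates to have many nonzero eigenvalues. The product of these eigenvalues is a rational number with a controlled denominator. The congruence invariant is in the spirit of [13, 5], and bounding a number of operations through a determinant goes back to Morgenstern [12]. Their combination, with a kernel of dimension proportional to $N$, gives a rate bound of the right order.

In Section 4 we apply this tool to sequences that do not depend on the state. We determine the worst-case order of their rate, for pairs and for clusters of any fixed size, and we show that the best rate is discontinuous in the resistances. In Section 5 we allow the sequence to depend on the whole state, which includes all greedy and event-triggered rules. For pairs on our main example we obtain matching bounds in terms of the degree of the communication graph. Section 6 lists what remains open.

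## 2 Problem description

We adopt the model of [2]. Let $x\in\mathbb R^N$ be the difference between the injections of the compensators and the optimal ones. The total injection is fixed, so $x$ belongs to $\mathcal X=\ker\mathbf 1^T$. The excess losses are proportional to

$$V(x)=\tfrac12x^TMx=\tfrac12\|x\|_M^2,$$

where $M$ is symmetric and positive definite.

Scaling $M$ does not affect the algorithm. We normalize it so that $Mx$ is, up to a common constant, the vector of potentials produced at the compensators by the currents $x$. On a radial grid, $M_{hk}$ is then the resistance of the common part of the paths from the root to $h$ and to $k$. On any connected grid, radial or meshed,

$$LMx=x\quad\text{for all }x\in\mathcal X,\qquad L=\sum_{h<k}c_{hk}(e_h-e_k)(e_h-e_k)^T,\tag{1}$$

where $c_{hk}\ge0$ are the conductances of the Kron reduction of the grid onto the compensators [6].

A *cluster* is a set $\mathcal C$ of compensators. Triggering it minimizes $V$ over the increments in $\mathcal X$ that are supported on $\mathcal C$. The resulting map $F_{\mathcal C}:\mathcal X\to\mathcal X$ is an orthogonal projection for the inner product $\langle x,y\rangle_M=x^TMy$. For a pair, which we also call a *link*,

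$$F_{\{h,k\}}=I-\frac{uu^TM}{u^TMu},\qquad u=e_h-e_k .$$

Given a family $\mathcal H$ of admissible clusters and a sequence $\sigma(t)\in\mathcal H$, the algorithm is

$$x(t+1)=F_{\sigma(t)}x(t).$$

Norms and singular values of operators on $\mathcal X$ always refer to $\langle\cdot,\cdot\rangle_M$. Logarithms are natural unless a base is shown.

We call $\sigma$ *open-loop* if it is deterministic or random, with an arbitrary law that does not depend on $x(0)$. As in [2], its rate is

$$R(\sigma)=\sup_{x(0)\in\mathcal X}\ \limsup_{t\to\infty}\ \mathbb E[V(x(t))]^{1/t}.$$

Let $R_{\rm iid}$ be the infimum of $R(\sigma)$ over i.i.d. sequences, and $R_{\rm ol}$ the infimum over all open-loop sequences. For sequences that may depend on the state, define

$$R_{\rm fb}=\sup_{x(0)\in\mathcal X}\ \inf_\sigma\ \limsup_{t\to\infty}V(x(t))^{1/t}.$$

If $\rho>R(\sigma)$, then $\sum_t\rho^{-t}V(x(t))$ has finite expectation, so it is finite for some realization. Hence $R_{\rm fb}\le R_{\rm ol}\le R_{\rm iid}$.

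Our benchmark is a consequence of Foster's identity [7] and of sampling by effective resistances [14]. We include its proof for completeness.

**Proposition 1.** *On every connected grid, if all pairs are admissible, then $R_{\rm iid}\le1-1/(N-1)$.*

*Proof.* Let $r_{hk}=\|e_h-e_k\|_M^2$. By (1), $\sum_{h<k}c_{hk}r_{hk}(I-F_{\{h,k\}})=I$ on $\mathcal X$. Taking traces shows that the numbers $c_{hk}r_{hk}/(N-1)$ sum to one. With these probabilities $\mathbb E[F]=(1-\frac1{N-1})I$. Since $V(Fx)=\frac12\langle x,Fx\rangle_M$, each step multiplies the expected cost by $1-\frac1{N-1}$. □

Most of our results concern the following radial grid. The root is joined to $m\ge2$ junctions by lines of resistance $\kappa>0$. Junction $j$ is joined to two compensators $a_j,b_j$ by lines of resistance 1. We call $\{a_j,b_j\}$ a *twin*, and we also refer to it as an *internal link*. The grid is denoted by $\mathcal T(m,\kappa)$. It has $N=2m$ compensators, and $M$ is block diagonal with $m$ blocks

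$$\begin{bmatrix}1+\kappa&\kappa\\ \kappa&1+\kappa\end{bmatrix}.$$

## 3 An arithmetic obstruction to convergence

In this section $M$ has integer entries. For a cluster $\mathcal C=\{h_0,\dots,h_k\}$, let $D_{\mathcal C}$ be the Gram determinant of the vectors $e_{h_i}-e_{h_0}$, $i=1,\dots,k$, with respect to $\langle\cdot,\cdot\rangle_M$. It is a positive integer. For a pair, it is the effective resistance between the two compensators.

We represent operators on $\mathcal X$ in the basis $e_h-e_N$, $h=1,\dots,N-1$. Let $G$ be the Gram matrix of this basis, and let the columns of $B$ be the coordinates of the vectors $e_{h_i}-e_{h_0}$. Both matrices are integer, and

$$F_{\mathcal C}=I-B(B^TGB)^{-1}B^TG,\qquad D_{\mathcal C}=\det(B^TGB).\tag{2}$$

The first lemma says that each update contributes its denominator only once, whatever the order of the minor.

**Lemma 2.** *Every minor of $F_{\mathcal C_t}\cdots F_{\mathcal C_1}$ is an integer multiple of $(D_{\mathcal C_1}\cdots D_{\mathcal C_t})^{-1}$.*

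*Proof.* Let $\mathcal A,\mathcal B$ be index sets of equal size. By (2) and the Schur complement formula,

$$D_{\mathcal C}\det\,(F_{\mathcal C})_{\mathcal A\mathcal B}=\det\begin{bmatrix}B^TGB&(B^TG)_{\cdot\,\mathcal B}\\ B_{\mathcal A\,\cdot}&I_{\mathcal A\mathcal B}\end{bmatrix},$$

which is an integer. The claim for products follows from the Cauchy–Binet formula. □

**Theorem 3.** *Let $M$ be integer, and let $p$ be a prime that divides none of the numbers $D_{\mathcal C}$, $\mathcal C\in\mathcal H$. Let $D$ be the largest of these numbers. Suppose that $\mathcal X$ contains $r\ge1$ integer vectors $v_1,\dots,v_r$, linearly independent modulo $p$, with $Mv_i\equiv0\pmod p$. Then, for every product $A$ of $t$ admissible updates, the $r$ largest singular values of $A$ satisfy*

$$s_1(A)\cdots s_r(A)\ge D^{-t}.\tag{3}$$

*Proof.* The denominators in (2) are prime to $p$, so all the matrices can be reduced modulo $p$. The coordinate vectors of the $v_i$ are independent modulo $p$ and lie in the kernel of $G$ modulo $p$. By (2), every $F_{\mathcal C}$ fixes them modulo $p$, and hence so does $A$. Thus $(z-1)^r$ divides the reduction of the characteristic polynomial $\chi$ of $A$.

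Let $j$ be the number of nonzero complex eigenvalues of $A$, counted with multiplicity, and write $\chi(z)=z^{N-1-j}\psi(z)$. The polynomial $\psi$ is monic of degree $j$, and its reduction is divisible by $(z-1)^r$. Therefore $j\ge r$.

The number $\psi(0)$ is nonzero and, up to sign, it is the sum of the principal minors of $A$ of order $j$. Lemma 2 gives $|\psi(0)|\ge D^{-t}$.

Order the eigenvalues by decreasing modulus. They all lie in the closed unit disk, because $A$ is a product of orthogonal projections. Hence

$$|\lambda_1\cdots\lambda_r|\ge|\lambda_1\cdots\lambda_j|=|\psi(0)|\ge D^{-t}.$$

Weyl's inequality $|\lambda_1\cdots\lambda_r|\le s_1\cdots s_r$ [8, Theorem 3.3.2] completes the proof. □

**Corollary 4.** *Under the assumptions of Theorem 3, $R_{\rm ol}\ge D^{-2/r}$.*

*Proof.* Let $A_t=F_{\sigma(t-1)}\cdots F_{\sigma(0)}$. By (3), every realization satisfies $\|A_t\|\ge D^{-t/r}$. For an $M$-orthonormal basis $\{f_i\}$ of $\mathcal X$ we get

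$$\sum_i\mathbb E\|A_tf_i\|_M^2\ge\mathbb E\|A_t\|^2\ge D^{-2t/r}.$$

Some $f_i$ contributes at least a fraction $1/(N-1)$ of this sum for infinitely many $t$. Take it as $x(0)$. □

## 4 Rate of convergence of open-loop sequences

### 4.1 Pairwise updates

We can now state the main result.

**Theorem 5.** *Consider $\mathcal T(m,\kappa)$ with all pairs admissible, where $\kappa=\mu/\nu$ is in lowest terms and $\nu$ is odd. Then (3) holds with $r=m-1$ and $D=2(\mu+\nu)$, and*

$$R_{\rm ol}\ge(2\mu+2\nu)^{-4/(N-2)}.$$

*In particular, on the grid $\mathcal T(m,1)$ with unit resistances,*

$$R_{\rm ol}\ge256^{-1/(N-2)}\ge1-\frac{5.55}{N-2}.$$

*On this grid, a fixed sequence of $t$ pairs that guarantees $V(x(t))\le\varepsilon V(x(0))$ for all $x(0)$, with $0<\varepsilon<1$, must have*

$$t\ge\frac{N-2}{\log256}\,\log\frac1\varepsilon .$$

*Proof.* Multiply $M$ by $\nu$ to make it integer. Then $D_{\mathcal C}=2\nu$ for internal links, and $D_{\mathcal C}=2(\mu+\nu)$ for all other links.

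The integer $\nu+2\mu$ is odd and at least 3. Let $p$ be one of its prime factors. If $p$ divided $\nu$ or $\mu+\nu$, it would divide both $\mu$ and $\nu$. So $p$ divides no $D_{\mathcal C}$.

The vectors

$$v_j=e_{a_j}+e_{b_j}-e_{a_m}-e_{b_m},\qquad j=1,\dots,m-1,$$

are independent modulo $p$ and satisfy $Mv_j=(\nu+2\mu)v_j$. Hence Theorem 3 and Corollary 4 apply with $r=m-1=(N-2)/2$.

For $\kappa=1$ we have $p=3$ and $D=4$, so every product of $t$ updates satisfies $\|A\|^2\ge256^{-t/(N-2)}$. The remaining claims follow, since $\log256<5.55$. □

Together with Proposition 1, this determines the worst case up to a constant.

**Corollary 6.** *Let $N\ge4$ be even and let all pairs be admissible. The supremum of $R_{\rm ol}$ over radial grids with $N$ compensators satisfies*

$$1-\frac{5.55}{N-2}\ \le\ \sup R_{\rm ol}\ \le\ 1-\frac1{N-1}.$$

*The same bounds hold for the supremum over all connected grids.*

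### 4.2 Larger clusters

The order $1/N$ cannot be improved by clusters of any fixed size.

**Theorem 7.** *For every $k\ge2$ there is a constant $C_k$ with the following property. For every $N=km$ with $m\ge2$, there is a radial grid on which $R_{\rm ol}\ge1-C_k/N$ when all clusters of at most $k$ compensators are admissible.*

*Proof.* By Dirichlet's theorem there is a prime $p>k^k$ with $p\equiv1\pmod k$. Put $\kappa=(p-1)/k$, and modify $\mathcal T(m,\kappa)$ by attaching $k$ compensators to each junction. The blocks of $M$ are now $I+\kappa\mathbf 1\mathbf 1^T$, of size $k$. Differences of indicator vectors of blocks are eigenvectors of $M$ with eigenvalue $1+k\kappa=p$. They provide $r=m-1$ vectors as required in Theorem 3.

Suppose that $\mathcal C$ meets $s$ blocks, in $n_1,\dots,n_s\ge1$ compensators. The Cauchy–Binet formula gives $D_{\mathcal C}=\mathbf 1^T\operatorname{adj}(M_{\mathcal C\mathcal C})\mathbf 1$, that is,

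$$D_{\mathcal C}=\sum_jn_j\prod_{i\ne j}(1+\kappa n_i)\le kp^{k-1}.$$

Since $k\kappa\equiv-1\pmod p$,

$$k^{s-1}D_{\mathcal C}\equiv\sum_jn_j\prod_{i\ne j}(k-n_i)\pmod p .$$

The integer on the right is at most $k^k$. It is positive, because either $s=1$ or all $n_i<k$. So $p$ does not divide $D_{\mathcal C}$. As $r\ge N/(2k)$, Corollary 4 gives the claim with $C_k=4k\log(kp^{k-1})$. □

### 4.3 Dependence on the resistances

One may suspect that the arithmetic hypothesis in Theorem 5 is only a feature of the proof. We show that it cannot simply be dropped. Define $\theta(\kappa)\in(0,\pi/2)$ by

$$\cos^2\theta(\kappa)=\frac1{8(1+\kappa)(1+2\kappa)}.$$

**Lemma 8.** *Suppose that $\sin(n\theta(\kappa))=0$ for an integer $n\ge1$. Then, for any two twins $i,j$ of $\mathcal T(m,\kappa)$, a fixed sequence of $n+4$ links replaces the four corresponding entries of $x$ by their mean.*

*Proof.* Let $\mathcal U$ be the three-dimensional space of vectors in $\mathcal X$ supported on the two twins. Let $f_1,f_2,f_3$ be its $M$-orthonormal basis obtained by normalizing

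$$e_{a_i}-e_{b_i},\qquad e_{b_j}-e_{a_j},\qquad e_{a_i}+e_{b_i}-e_{a_j}-e_{b_j}.$$

Put $\gamma=(1+2\kappa)/(2+2\kappa)$ and $\eta=\sqrt{(1-\gamma)/2}$. The links

$$\{a_i,a_j\},\quad\{b_i,a_j\},\quad\{b_i,b_j\},\quad\{a_i,b_j\}\tag{4}$$

have unit directions $u,Qu,Q^2u,Q^3u$, where $u=(\eta,\eta,\sqrt\gamma)^T$ in this basis and $Q$ is the rotation by $\pi/2$ about $f_3$.

Trigger the two internal links, then $n$ links taken cyclically from (4), then the two internal links again. On $\mathcal U$, the two internal links together project onto $f_3$. The $n$ cyclic links act as $Q^nT^n$, with $T=Q^{-1}(I-uu^T)$. The whole sequence therefore acts on $\mathcal U$ as $\varphi_nf_3f_3^T$, where $\varphi_n=f_3^TT^nf_3$.

We have $\det T=0$, $\operatorname{tr}T=1-\gamma$ and $\operatorname{tr}\operatorname{adj}T=u^TQu=\gamma$. By the Cayley–Hamilton theorem,

$$\varphi_{t+2}=(1-\gamma)\varphi_{t+1}-\gamma\varphi_t\qquad(t\ge1).$$

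Direct computation gives $\varphi_1=1-\gamma$ and $\varphi_2=(1-\gamma)^2$. Since $2\sqrt\gamma\cos\theta=1-\gamma$, the solution is

$$\varphi_t=(1-\gamma)\,\gamma^{(t-1)/2}\,\frac{\sin t\theta}{\sin\theta}.$$

Thus $\varphi_n=0$. The sequence annihilates $\mathcal U$ and fixes its $M$-orthogonal complement, so it is the projection onto that complement. Replacing the four entries by their mean changes $x$ by an element of $\mathcal U$ and equalizes the four entries of $Mx$. It is therefore the same projection. □

**Theorem 9.** *There is a dense set of values $\kappa>0$ with the following property. For every power of two $m\ge2$, a fixed sequence of at most $C_\kappa N\log N$ pairs drives every initial state of $\mathcal T(m,\kappa)$ to the optimum. Consequently, for these $m$ and with all pairs admissible, $R_{\rm ol}$ is discontinuous in $\kappa$ at every positive rational with odd denominator.*

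*Proof.* The function $\theta$ is continuous and strictly increasing. Hence the values $\kappa$ for which $\theta(\kappa)/\pi$ is rational are dense, and Lemma 8 applies to each of them for some $n$.

We now use the hypercube scheme for finite-time averaging [13]. Label the twins by binary strings of length $\log_2m$. At stage $i$, apply Lemma 8 to all pairs of twins whose labels differ only in digit $i$. After $(n+4)\frac m2\log_2m$ updates all entries of $x$ are equal. Their sum is zero, so $x=0$.

Thus $R_{\rm ol}=0$ on a dense set, while Theorem 5 makes it positive at the stated rationals. □

For example, $\theta=5\pi/11$ corresponds to $\kappa\approx1.024$. When $N$ is a power of two, this grid is solved exactly in fewer than $4N\log_2N$ updates. At $\kappa=1$ the number of updates must grow like $N\log(1/\varepsilon)$. Discontinuity of the smallest growth rate of matrix products is a known phenomenon for general families of matrices [1, 9]. Here it occurs within a one-parameter family of radial grids.

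## 5 Rate of convergence of state-dependent sequences

### 5.1 Lower bound

A sequence chosen with knowledge of $x(0)$ need not contract every direction, so a bound on $\|A\|$ is no longer enough. We use the full strength of (3), together with a count of the available products.

**Lemma 10.** *Suppose that, for all $t$, the products of $t$ admissible updates take at most $KW^t$ distinct values, and that they all satisfy (3). Then, for almost every $x(0)\in\mathcal X$, every sequence $\sigma$ satisfies*

$$\liminf_{t\to\infty}V(x(t))^{1/t}\ge(WD)^{-2/r}.$$

*Proof.* Let $x(0)$ be a standard Gaussian vector of $(\mathcal X,\langle\cdot,\cdot\rangle_M)$, and fix a product $A$. Let $\xi_1,\dots,\xi_r$ be the coordinates of $x(0)$ along the first $r$ right singular vectors of $A$. They are independent, with densities bounded by $1/2$. The event $\|Ax(0)\|_M\le\delta$ requires $|\xi_i|\le\delta/s_i(A)$ for all $i\le r$, so its probability is at most $\delta^rD^t$.

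Take $\delta=\rho^t$ with $0<\rho<(WD)^{-1/r}$. The probability that some product of length $t$ achieves this value is at most $K(\rho^rWD)^t$, which is summable. Apply the Borel–Cantelli lemma, and let $\rho$ increase to $(WD)^{-1/r}$ along a sequence. □

The next count uses the normal form of Cartier and Foata for words in partially commuting letters [4].

**Lemma 11.** *On $\mathcal T(m,\kappa)$, let $\mathcal H$ be a graph with $\ell$ links and maximum degree $\Delta\ge1$. The products of $t$ updates take at most $2^\ell(8e\Delta)^t$ distinct values.*

*Proof.* Say that two links *interfere* if some twin contains an endpoint of each. A link interferes with at most $4\Delta$ links, including itself. Links that do not interfere have $M$-orthogonal directions, so their updates commute.

In a sequence of $t$ links, give each occurrence a level. The level is one plus the largest level of an earlier interfering occurrence, or 1 if there is none. Occurrences of the same level do not interfere, so those of level $j$ form a set $S_j$ of distinct commuting links. Sorting the sequence by level exchanges only commuting updates. Hence the sets $S_j$ determine the product.

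There are at most $2^t$ choices for the sizes $t_j=|S_j|$, and at most $2^\ell$ choices for $S_1$. Each link of $S_{j+1}$ interferes with a link of $S_j$. Given $S_j$, the number of choices for $S_{j+1}$ is therefore at most

$$\binom{4\Delta t_j}{t_{j+1}}\le(4\Delta)^{t_{j+1}}\frac{t_j^{t_{j+1}}}{t_{j+1}!}\le(4\Delta)^{t_{j+1}}e^{t_j}.$$

Multiplying these bounds gives the claim. □

**Theorem 12.** *On $\mathcal T(m,1)$, let $\mathcal H$ be any graph of maximum degree $\Delta\ge1$. For almost every $x(0)$, every sequence of links of $\mathcal H$ satisfies*

$$\liminf_{t\to\infty}V(x(t))^{1/t}\ge(87\Delta)^{-4/(N-2)}.$$

*In particular, the same lower bound holds for $R_{\rm fb}$.*

*Proof.* By Theorem 5 and Lemma 11, we can apply Lemma 10 with $r=(N-2)/2$, $D=4$ and $W=8e\Delta$. Finally, $32e<87$. □

### 5.2 A matching construction

We now show that the factor $\log\Delta$ allowed by Theorem 12 can be attained. Throughout this subsection $\kappa=1$.

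Call twin $j$ *balanced*, with value $y_j$, if $x_{a_j}=x_{b_j}=y_j$. A *sweep* of an ordered list of balanced twins, numbered $1,\dots,n$, triggers

$$\{a_1,a_2\},\ \{a_2,a_3\},\ \dots,\ \{a_{n-1},a_n\},$$

and then the $n$ internal links. It uses fewer than $2n$ updates and leaves the twins balanced.

**Lemma 13.** *A sweep maps the values $y$ to $\frac14y+\frac34Py$, where $P$ successively averages entries $(1,2),(2,3),\dots,(n-1,n)$. If $n$ is even and $y$ alternates between two numbers in $[-1,1]$, then the result is within $\ell^1$ distance 1 of the constant vector with the same mean.*

*Proof.* Put $w_j=(Mx)_{a_j}=2x_{a_j}+x_{b_j}$, so that initially $w=3y$. The link $\{a_i,a_j\}$ replaces $w_i,w_j$ by their mean and leaves the other $w$'s unchanged. The first part of the sweep therefore turns $w$ into $3Py$, and adds $\frac32(Py-y)_j$ to $x_{a_j}$. The internal links average $x_{a_j}$ and $x_{b_j}$, which gives the formula.

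For the second claim, by linearity and invariance of constants it suffices to take $y_j=(-1)^{j-1}$. Define $c_1=y_1$ and $c_j=(c_{j-1}+y_j)/2$. Then $(Py)_j=c_{j+1}$ for $j<n$, and induction gives

$$c_j=\tfrac13y_j+\tfrac23\,2^{1-j}.$$

For $j<n$ the new value of twin $j$ is thus $\frac14y_j+\frac34c_{j+1}=2^{-j-1}$. These values sum to less than $1/2$. The total sum remains zero, so the last value has modulus less than $1/2$. □

The matrix of a sweep is doubly stochastic. It preserves the mean, and it does not increase the $\ell^1$, $\ell^2$ or $\ell^\infty$ norm.

The error in Lemma 13 does not grow with $n$. We exploit this by sorting the twins by value and then merging them according to a binary expansion, a device borrowed from fluid dilution [16].

**Lemma 14.** *There is an absolute constant $C$ with the following property. Given $d\ge2$ balanced twins with values $y$ of mean $\bar y$, there are sweeps among them, depending on $y$ and using at most $Cd$ updates, whose result $y'$ satisfies*

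$$\|y'-\bar y\mathbf 1\|_2\le d^{-4}\|y-\bar y\mathbf 1\|_2 .$$

*Proof.* We may assume $\bar y=0$. We first show that there are absolute constants $c>0$ and $d_0$ such that, for $d\ge d_0$, at most $7d$ updates multiply $\|y\|_\infty$ by at most $d^{-c}$.

Scale $y$ so that $\|y\|_\infty=1$. Let $g=2^q$ be the largest power of two with $g^3\le d$. Round the entries of $y$ to multiples of $1/g$ in $[-1,1]$, obtaining $z$ with $\|y-z\|_1\le d/g$.

*Grouping.* Suppose that there are numbers $\alpha\ge0>\alpha'$, each of which is the $z$-value of at least $g$ unassigned twins. As $n$ goes from $0$ to $g$, the sum $n\alpha+(g-n)\alpha'$ passes from negative to nonnegative in increments of at most 2. Choose $n$ for which its modulus is at most 1, and form a group of $n$ twins of value $\alpha$ and $g-n$ twins of value $\alpha'$. Repeat as long as possible. At most $d/g$ groups are formed.

At the end, for one of the two signs (nonnegative or negative), each of the at most $g+1$ values is held by fewer than $g$ unassigned twins. The unassigned $z$-values of that sign have total modulus at most $2g^2$. The sum of all unassigned $z$-values has modulus at most $2d/g$, because $|\mathbf 1^Tz|\le d/g$ and each group sum has modulus at most 1. Their $\ell^1$ norm is therefore at most

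$$4g^2+2d/g\le6d/g .$$

*Merging.* Using the binary expansion of $n$, split each group into parts of sizes $1,1,2,4,\dots,g/2$, with $z$ constant on each part. For $i=1,\dots,q$, sweep the union of the first $i+1$ parts. In this sweep, alternate between the $2^{i-1}$ twins of the first $i$ parts and the $2^{i-1}$ twins of the next part. Over all groups this takes at most $4d$ updates.

Compare this process, started from $z$, with an ideal one in which each sweep replaces its entries by their mean. In the ideal process every sweep receives an alternating input. By Lemma 13 and $\ell^1$ nonexpansiveness, the two results differ by at most $q$ in $\ell^1$ on each group. The ideal result has $\ell^1$ norm at most 1 on each group. Adding the unassigned twins and the rounding error, the actual result $\hat y$ obtained from $y$ satisfies

$$\|\hat y\|_1\le(q+8)\,d/g,\qquad\|\hat y\|_\infty\le1 .$$

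*Spreading.* Put $\tau=g^{-1/2}$ and $h=\lfloor q/4\rfloor$. Call twin $j$ *heavy* if $|\hat y_j|>\tau$, and *light* otherwise. There are at most $(q+8)2^{-q/2}d$ heavy twins, which is at most $2^{-h}d$ for large $d$. We can therefore assign to each heavy twin its own $2^h-1$ light twins.

Start from the heavy twins and perform $h$ rounds. In each round, sweep every twin reached so far with a new light twin from the same assignment. This takes at most $3d$ updates. A sweep of two twins has matrix $\frac18\left[\begin{smallmatrix}5&3\\3&5\end{smallmatrix}\right]$, so a round turns a bound $\tau+\delta$ on the moduli of the reached twins into $\tau+\frac58\delta$. At the end all moduli are at most $\tau+(5/8)^h$. Since $q\ge\frac13\log_2d-1$, this is at most $d^{-c}$ for an absolute $c>0$ and all large $d$.

For $d\ge d_0$, repeat the whole procedure $\lceil5/c\rceil$ times. The result satisfies $\|y'\|_2\le\sqrt d\,d^{-5}\|y\|_\infty\le d^{-4}\|y\|_2$.

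For $d<d_0$, repeat one sweep of all the twins. The matrix $P$ is a product of Euclidean orthogonal projections whose common fixed vectors are the constants. Its norm on vectors of zero mean is therefore less than 1, and the same holds for the sweep. A bounded number of repetitions suffices. □

To combine these local operations we use a theorem of Marcus, Spielman and Srivastava [11, Theorem 1.1]. For every $d\ge3$ and $n\ge1$ there is a $d$-regular bipartite multigraph, with $n$ vertices on each side, whose biadjacency matrix $Z$ satisfies $\|Z^Tv\|_2\le2\sqrt{d-1}\,\|v\|_2$ for all $v\perp\mathbf 1$.

**Theorem 15.** *There is an absolute constant $c'>0$ with the following property. If $d\ge3$ divides $m$, then $\mathcal T(m,1)$ has a communication graph of maximum degree at most $2d-1$ for which*

$$R_{\rm fb}\le d^{-c'/N}.$$

*In particular, for $m\ge3$ and with all pairs admissible, $-\log R_{\rm fb}=\Theta(\log N/N)$.*

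*Proof.* Identify the twins with the edges of the multigraph above, for $n=m/d$. Admit all internal links, and the link $\{a_i,a_j\}$ whenever edges $i$ and $j$ share a vertex. The maximum degree is at most $2d-1$.

First trigger all internal links. The twins become balanced, with $\mathbf 1^Ty=0$ and $V=3\|y\|_2^2$.

Let $E_1$ replace the values of the $d$ edges at each left vertex by their mean, and let $E_2$ do the same on the right. If $v$ is the vector of left means of $y$, then $v\perp\mathbf 1$, and the right means of $E_1y$ are $Z^Tv/d$. Hence

$$\|E_2E_1y\|_2\le\frac{2\sqrt{d-1}}d\,\|y\|_2 .$$

Apply Lemma 14 at every left vertex and then at every right vertex. This takes at most $2Cm=CN$ updates. The two stages reproduce $E_1$ and $E_2$, each with an error of at most $d^{-4}\|y\|_2$. They therefore multiply $\|y\|_2$ by at most

$$\rho_d=\frac{2\sqrt{d-1}}d+\frac2{d^4}.$$

We have $\rho_d\le\rho_3<0.97$ and $\rho_d\sim2/\sqrt d$, so $\rho_d\le d^{-c''}$ for an absolute $c''>0$. Repeating the two stages gives $R_{\rm fb}\le\rho_d^{2/(CN)}$, which is the first claim.

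For the second claim, take $d=m$ and use Theorem 12 with $\Delta=N-1$. □

Table 1 collects the results for $\mathcal T(m,1)$. For $d=3$, Lemma 14 can be realized by repeating a fixed sweep, so the construction becomes open-loop. When $3$ divides $m$, a graph of degree at most 5 thus already attains the best open-loop order. On this grid, an unbounded gain requires both a growing degree and knowledge of the state.

| Triggering sequence | Communication graph | Best value of $1/\log(1/R)$ |
|---|---|---|
| i.i.d. | complete | $\Theta(N)$ |
| open-loop | complete | $\Theta(N)$ |
| state-dependent | best of degree at most $2d-1$, with $d\ge3$ dividing $m$ | $\Theta(N/\log d)$ |
| state-dependent | complete | $\Theta(N/\log N)$ |

Table 1: Asymptotic number of pairwise updates per factor $e$ in the cost on $\mathcal T(m,1)$, for $m\ge3$.

### 5.3 Meshed case

Theorem 9 shows that the bounds on $\mathcal T(m,1)$ need not survive perturbations. If meshed grids are allowed, a bound with a logarithmic loss holds on an open set.

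**Proposition 16.** *For every $N\ge3$ there is a nonempty open set of conductances on the complete graph over the compensators with the following property. For almost every $x(0)$, every sequence of pairs satisfies*

$$\liminf_{t\to\infty}V(x(t))^{1/t}\ge(3N^6)^{-2/(N-2)}.$$

*Proof.* Let $v=(1,\dots,N)^T$, $M=I+N^{-4}vv^T$, $\Omega=I-\mathbf 1\mathbf 1^T/N$ and $\tilde v=\Omega v$. The matrix

$$L=\Omega-\frac{\tilde v\tilde v^T}{N^4+\|\tilde v\|_2^2}$$

has zero row sums and negative off-diagonal entries, and it satisfies (1). So $M$ describes a grid with positive conductances between all pairs.

The inner product $\langle e_h-e_k,e_i-e_j\rangle_M$ is an integer plus $N^{-4}(h-k)(i-j)$. The second term has modulus between $N^{-4}$ and $N^{-2}$, and $\|e_h-e_k\|_M^2<3$. The cosine between any two link directions therefore exceeds $1/(3N^4)$ in modulus. This remains true for nearby conductances.

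Let $u,u'$ be the unit directions of two consecutive updates. The second update maps $u^\perp$ to $u'^\perp$, and it multiplies $(N-2)$-dimensional volume by $|\langle u,u'\rangle_M|$. Hence (3) holds with $r=N-2$ and $D=3N^4$. Apply Lemma 10 with $W=N^2$. □

## 6 Conclusion

In the quadratic model with exact pairwise updates, the worst-case order of convergence obtained by random triggering cannot be improved by any open-loop sequence. A radial grid of depth two with unit resistances is enough to show this. On that grid, a scheduler that sees the whole state can gain at most a factor logarithmic in the degree of the communication graph, and suitable graphs attain this gain. The schedule that attains it uses centralized information, so it marks a limit of the algorithm and is not meant as a protocol.

Three questions remain open. The constant in Corollary 6 is only located between 1 and 5.55, and the constant $C_k$ in Theorem 7 has not been optimized. We do not know whether the open-loop bound of order $1/N$ holds on $\mathcal T(m,\kappa)$ for almost every $\kappa$. Finally, we do not know whether knowledge of the state yields a logarithmic gain over the rate of Proposition 1 on every grid.
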